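# The Price of an Imperfect Core Set in Planning with Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning in a discounted linear Markov decision process with $d$ features and effective horizon $H$, when the generative model can be queried only at $m$ core state-action pairs. It is customary to assume that the core features contain all other features in their convex hull, and to charge violations of this assumption as a bias. We show that if the core features span the feature space, a violation costs samples rather than bias, and we determine how many. Up to logarithmic factors, the minimax number of queries for normalized accuracy $\varepsilon\lesssim 1/H$ is $d(H+H^2\bar\omega^2)/\varepsilon^2$, where $\bar\omega$ measures the violation on average under an optimal policy. Our method is computationally efficient and outputs a policy determined by one parameter vector. A lower bound valid for every feature set shows that the convex hull condition is necessary, as well as sufficient, for the tabular dependence on $H$. We also find the minimax rate of planners that fix their queries in advance. It can be worse by a factor of $\min\{m/d,H\}$.

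## 1. Introduction

A planner for a large Markov decision process (MDP) can simulate only a small fraction of the state-action pairs, and must infer the rest from features. A popular way to make this inference safe is to assume a *core set*: $m$ pairs whose feature vectors contain all other feature vectors in their convex hull (Yang and Wang, 2019; Shariff and Szepesvári, 2020; Wang et al., 2021).

Exact core sets are hard to come by. Neu and Okolo (2023) therefore let each feature vector lie at some distance $\varepsilon_{\rm core}(x,a)$ from the hull, and give a planner that queries only the core pairs. Their suboptimality bound contains the term $2D_\gamma\langle\mu^*,\varepsilon_{\rm core}\rangle$. Here $\mu^*$ is the optimal occupancy measure, and $D_\gamma$ is a parameter bound that scales with the horizon $H=1/(1-\gamma)$. Only violations along the optimal policy count, but no number of queries removes this term.

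We ask what such a violation really costs. In a linear MDP it is tempting to answer "nothing". The model is identifiable as soon as the core features span the feature space, so convexity looks like a convenience for the proofs. The truth lies between these two answers.

Let $L(x,a)\ge 1$ be the smallest $\ell_1$-norm of coefficients that express the feature vector of $(x,a)$ through the core features. Set $\omega=\sqrt{L^2-1}$. This function vanishes exactly on the convex hull, and grows like $\sqrt{\varepsilon_{\rm core}}$ just outside it. Suppose that $\langle\mu^*,\omega\rangle\le\bar\omega$. For accuracy $\varepsilon\lesssim1/H$ in the normalized return, we prove the following minimax rates, up to logarithmic factors.

| Queries to the core pairs | Minimax number of queries |
|---|---|
| chosen adaptively | $d\,(H+H^2\bar\omega^2)/\varepsilon^2$ |
| fixed in advance ($m\le e^{cd}$) | $\min\{m(H+H^2\bar\omega^2),\ dH^2(1+\bar\omega^2)\}/\varepsilon^2$ |

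For unnormalized returns these numbers are multiplied by $H^2$, so the factors $H$ and $H^2$ are the familiar cubic and quartic rates. Violations with $\bar\omega^2\le 1/H$ are free, and larger ones raise the cost by the factor $H\bar\omega^2$. The effect is not confined to specially designed features: *every* query set that misses a vertex of the feature polytope forces the quartic rate.

Several earlier results are directly comparable. With an exact core set, Yang and Wang (2019), Cui and Yang (2020) and Wang et al. (2021) need $\tilde O(mH/\varepsilon^2)$ queries in our normalization. The method of Neu and Okolo (2023) needs $\tilde O(m^2H^4/\varepsilon^4)$ queries and incurs the bias above. Lattimore et al. (2020) replace the convex core set by an optimal design, and point out that their dependence on the horizon is quartic rather than cubic. Kitamura et al. (2023) recover the cubic rate, with $\tilde O(d^2H/\varepsilon^2)$ queries at high accuracy, by adapting a design over *all* pairs to estimated variances. We borrow their idea of a variance-weighted design. Our lower bounds show that access to the extreme pairs and adaptivity are both needed for such a result.

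The quantity $L$ appears in Yang and Wang (2019) and Zanette et al. (2019), where it bounds the amplification of errors. In offline learning, Yin et al. (2022) and Xiong et al. (2023) analyze variance-aware pessimism in episodic linear MDPs. Duan et al. (2020) prove quartic lower bounds for policy evaluation from a given data distribution, whereas our planner chooses its own data. Zanette (2021) separates adaptive from non-adaptive queries when only value functions are linear. To our knowledge, the sharp dependence on the core set error, the necessity of convexity, and the adaptivity gap in linear MDPs are all new.

**Notation.** Inequalities, squares and square roots of functions are understood pointwise. We write $\mathrm{clip}(y;a,b)=\min\{\max\{y,a\},b\}$. The letter $c$ denotes a positive universal constant. The notation $\tilde O$ hides factors polylogarithmic in $m$, $H$, $1/\varepsilon$ and $1/\delta$.

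## 2. Preliminaries

We consider a finite MDP $(\mathcal X,\mathcal A,r,P,\gamma)$ with rewards in $[0,1]$ and $\gamma\in[1/2,1)$, so that $H\ge2$. For $v:\mathcal X\to\mathbb R$ and $z=(x,a)$, let $(Pv)(z)=\sum_{x'}P(x'|z)v(x')$ and $(Ev)(z)=v(x)$. The conditional variance of $v$ is $\mathrm{Var}(v)=Pv^2-(Pv)^2$, and $\sigma(v)$ is its square root. We write $(M^*Q)(x)=\max_aQ(x,a)$ and $(M^\pi Q)(x)=\sum_a\pi(a|x)Q(x,a)$.

Let $\mu^\pi$ be the normalized discounted occupancy measure of a policy $\pi$ from the initial distribution $\nu_0$. It is a probability distribution on pairs and satisfies
$$\langle\mu^\pi,Ev-\gamma Pv\rangle=(1-\gamma)\langle\nu_0,v\rangle\qquad\text{for all }v.\tag{1}$$
We fix an optimal policy $\pi^*$, with value function $V^*$ and occupancy measure $\mu^*$. A policy $\pi$ is *$\varepsilon$-optimal* if $\langle\mu^*-\mu^\pi,r\rangle\le\varepsilon$.

Each pair has a known feature vector $\varphi(z)\in\mathbb R^d$, and these vectors form the rows of a matrix $\Phi$.

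**Definition 1 (Linear MDP; Yang and Wang, 2019; Jin et al., 2020).** The MDP is linear if $P=\Phi W$ and $r=\Phi\vartheta$ for some matrix $W$ and vector $\vartheta$.

The planner knows $\vartheta$ but not $W$. It is given core pairs $z_1,\dots,z_m$, with features $\varphi_i=\varphi(z_i)$. A *query* returns an independent sample from $P(\cdot|z_i)$ for an index $i$ of its choice. The planner is *oblivious* if it chooses all its queries before seeing any answer. It is *$\varepsilon$-sound* on a class of MDPs if, on each of them, it returns an $\varepsilon$-optimal policy with probability at least $3/4$.

## 3. Extrapolating from a core set

In place of the convex hull condition, we require only the following.

**Assumption 1 (Spanning core set).** The vectors $\varphi_1,\dots,\varphi_m$ span $\mathbb R^d$.

For each pair $z$, fix a vector $b(z)\in\mathbb R^m$ of smallest $\ell_1$-norm with $\varphi(z)=\sum_ib_i(z)\varphi_i$. It can be found by linear programming. In a linear MDP we have $\Phi W\mathbf 1=\mathbf 1$, and hence $\sum_ib_i(z)=1$.

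**Definition 2 (Extrapolation coefficient).** Let $L(z)=\|b(z)\|_1$ and $\omega(z)=\sqrt{L(z)^2-1}$.

This is a coordinate-free version of the core set error of Neu and Okolo (2023). Let $\varepsilon_{\rm core}(z)$ be the Euclidean distance from $\varphi(z)$ to the convex hull of the core features. Suppose that all features have norm at most $R$, and that the hull has width at least $\varrho$ in every direction parallel to its affine span. Appendix A shows that
$$\frac{2\varepsilon_{\rm core}}{R}\ \le\ \omega^2\ \le\ \frac{4\varepsilon_{\rm core}}{\varrho}\Big(1+\frac{\varepsilon_{\rm core}}{\varrho}\Big).\tag{2}$$

For a nonnegative function $s$ on the core pairs, define
$$(\mathcal Es)(z)=L(z)\sum_i|b_i(z)|\,s(z_i).$$
Note that $\mathcal E\mathbf 1=1+\omega^2$. This operator carries squared errors from the core to all other pairs. Indeed, by the Cauchy–Schwarz inequality, every $w\in\mathbb R^d$ satisfies
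$$(\Phi w)^2\le s\ \text{ on the core}\quad\Longrightarrow\quad(\Phi w)^2\le\mathcal Es\ \text{ everywhere}.\tag{3}$$

The next lemma explains the choice of $\omega$: extrapolation behaves like an additional variance of $\omega^2$. For $\omega=0$ it reduces to the concavity argument of Yang and Wang (2019).

**Lemma 1.** In a linear MDP, every $g:\mathcal X\to[0,1]$ satisfies $\mathcal E(Pg)\le Pg+\omega^2$ and $\mathcal E(\mathrm{Var}(g))\le\mathrm{Var}(g)+\omega^2$.

*Proof.* Fix $z$ and let $y=\sum_i|b_i|(Pg)(z_i)$. Then $y\le L$. Since $\sum_i(|b_i|-b_i)=L-1$, we also have $y\le\sum_ib_i(Pg)(z_i)+L-1$. Therefore
$$Ly=y+(L-1)y\le\sum_ib_i(Pg)(z_i)+L^2-1,$$
and the last sum equals $(Pg)(z)$ by linearity.

For the second claim, apply the first to $g'=(g-(Pg)(z))^2$. We have $\mathrm{Var}(g)\le Pg'$ at every pair, with equality at $z$. ∎

## 4. Algorithm and main results

Our method is a pessimistic value iteration built on a weighted regression. Given weights $s(z_i)\in[1/H,1]$, call a list $i_1,\dots,i_N$ of core indices a *$\kappa$-design for $s$* if
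$$\varphi_i^\top\Lambda^{-1}\varphi_i\le\frac{\kappa\,s(z_i)}{N}\quad\text{for all }i,\qquad\text{where }\Lambda=\sum_{k=1}^N\frac{\varphi_{i_k}\varphi_{i_k}^\top}{s(z_{i_k})}.$$
For $N\ge4d$, a $2d$-design can be computed efficiently (Appendix B.1).

The following subroutine estimates $Pu$ for a function $u:\mathcal X\to[0,1]$ using $2N$ queries.

> **Regress$(u,N)$.**
>
> 1. *Pilot.* Query a $\kappa$-design of length $N$ for the weights $\mathbf 1$. Let $\hat p_1$ and $\hat p_2$ be the ordinary least-squares estimates of $Pu$ and $Pu^2$. On the core, set
> $$s=\mathrm{clip}\big(\hat p_2-\mathrm{clip}(\hat p_1;0,1)^2+1/H;\ 1/H,\ 1\big).$$
> 2. *Main stage.* Query a $\kappa$-design $i_1,\dots,i_N$ for $s$, obtaining states $x_1,\dots,x_N$. Return $s$ and $\hat w=\Lambda^{-1}\sum_k\varphi_{i_k}u(x_k)/s(z_{i_k})$.

The main loop applies this subroutine to increments of the value function, which are smaller than the value function itself by a factor of $H$. Recursive estimates of this kind go back to Azar et al. (2011). Monotone updates are due to Sidford et al. (2018), and truncated updates to Jin et al. (2024).

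> **Algorithm 1: Pessimistic planning from a spanning core set.**
>
> **Input:** number of iterations $T$, batch size $N$, design constant $\kappa$, confidence $\delta$.
>
> Set $\iota=\log(4mT^2/\delta)$, $\tau=9\kappa\iota/N$ and $\lambda=\sqrt{2\tau H}$.
>
> Initialize $V_0=0$, $w_0=0$ and $S_0=\mathbf 1$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. $\theta_t=\vartheta+\gamma w_t$ and $\beta_t=\sqrt{\tau\,\mathcal ES_t}$.
> 2. $Q_t=\Phi\theta_t-3\beta_t-2\lambda\omega$.
> 3. $V_{t+1}=\mathrm{clip}(M^*Q_t;\ V_t,\ 1+\gamma V_t)$ and $u_{t+1}=V_{t+1}-\gamma V_t$.
> 4. $(s_{t+1},\hat w_{t+1})=\text{Regress}(u_{t+1},N)$.
> 5. $w_{t+1}=\gamma w_t+\hat w_{t+1}$ and $S_{t+1}=\gamma S_t+s_{t+1}$.
>
> **Final fit:** $(s,\hat w)=\text{Regress}(V_T/H,\ N\lceil H\rceil)$ and $\theta=\vartheta+\gamma H\hat w$.
>
> **Return:** a policy $\pi_{\rm out}$ that is greedy with respect to $\Phi\theta-\lambda\omega$.

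The functions $V_t$ are needed only at sampled states. There they are evaluated by replaying the recursion from the stored pairs $(\theta_j,S_j)$. The running time is thus polynomial in $N$, $T$, $m$, $|\mathcal A|$ and the bit length of the features, and it does not depend on $|\mathcal X|$.

**Theorem 1.** Suppose that the MDP is linear and Assumption 1 holds. If $T\ge4H$ and $\tau\le1/(4H^2)$, then with probability at least $1-\delta$, simultaneously for all $\nu_0$,
$$\langle\mu^*-\mu^{\pi_{\rm out}},r\rangle\le54\sqrt\tau+24\sqrt{\tau H}\,\langle\mu^*,\omega\rangle+87\tau T+e^{-T/(2H)}.\tag{4}$$
In particular, let $\langle\mu^*,\omega\rangle\le\bar\omega$ and $\varepsilon\le1/H$. With $\kappa=2d$ and suitable $T$ and $N$, the output is $\varepsilon$-optimal and the number of queries is
$$\tilde O\Big(\frac{d\,(H+H^2\bar\omega^2)}{\varepsilon^2}\Big).$$

The algorithm uses neither $\nu_0$ nor $\mu^*$, and the number of queries depends on $m$ only through a logarithm. Its output needs no simulator at run time. For an exact core set it is simply greedy with respect to $\Phi\theta$.

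To compare with Neu and Okolo (2023), let $\eta=\langle\mu^*,\varepsilon_{\rm core}\rangle/\varrho$ and suppose that $\eta\le1$. By (2) and Jensen's inequality, the number of queries is $\tilde O(dH(1+H\eta)/\varepsilon^2)$. Their additive bias has become the multiplicative factor $1+H\eta$.

We next show that this factor cannot be avoided. A *configuration* $(F,C)$ consists of a finite set $F$ of vectors on a hyperplane that misses the origin, and a subset $C\subseteq F$ with the same span. The features of every linear MDP lie on such a hyperplane. Append three coordinates, with unit vectors $e_+,e_-,e_\circ$, which our constructions use for absorbing states. We consider two classes.

- $\mathcal M(F,C)$ consists of the linear MDPs whose features lie in $F\cup\{e_+,e_-,e_\circ\}$ and whose core features are $C\cup\{e_+,e_-,e_\circ\}$. We write $\omega(F,C)$ for the largest extrapolation coefficient of a point of $F$.
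- $\mathcal M(d,m,\bar\omega)$ consists of the linear MDPs with at most $d$ features, a spanning core set of at most $m$ pairs, and $\omega\le\bar\omega$ everywhere.

**Theorem 2.** Let $\varepsilon\le1/60$.

(a) For every configuration, every $\varepsilon$-sound planner on $\mathcal M(F,C)$ needs at least $c\,(H+H^2\omega(F,C)^2)/\varepsilon^2$ queries.

(b) For $5\le d\le m$ and $\bar\omega\ge0$, every $\varepsilon$-sound planner on $\mathcal M(d,m,\bar\omega)$ needs at least $c\,d\,(H+H^2\bar\omega^2)/\varepsilon^2$ queries.

Theorems 1 and 2(a) give a dichotomy. Fix a configuration, let $H\to\infty$, and keep $\varepsilon\le1/H$. The query complexity is $\tilde\Theta(H/\varepsilon^2)$ if $F\subseteq\mathrm{conv}(C)$, and $\tilde\Theta(H^2/\varepsilon^2)$ otherwise.

The size of the core set matters once adaptivity is ruled out.

**Theorem 3.** The following statements concern oblivious planners.

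(a) For linear MDPs with a spanning core set, $\langle\mu^*,\omega\rangle\le\bar\omega$ and $\varepsilon\le1/H$, an $\varepsilon$-optimal policy can be found with probability $1-\delta$ using $\tilde O(n_{\rm obl})$ queries, where
$$n_{\rm obl}=\frac{\min\{m(H+H^2\bar\omega^2),\ dH^2(1+\bar\omega^2)\}}{\varepsilon^2}.$$

(b) If $5\le d\le m\le\frac18e^{(d-4)/8}$ and $\varepsilon\le1/60$, then $\varepsilon$-soundness on $\mathcal M(d,m,\bar\omega)$ requires $c\,n_{\rm obl}$ queries.

(c) Let $(F,F)$ be any configuration, and let $m_0$ be the number of vertices of $\mathrm{conv}(F)$. If $\varepsilon\le1/60$ and $H$ exceeds a threshold depending only on $F$, then $\varepsilon$-soundness on $\mathcal M(F,F)$ requires $c\,m_0H/\varepsilon^2$ queries.

In part (c), every feature vector may be queried. The vertices form the smallest exact core set, so part (a) gives a matching upper bound. At long horizons, the size of the smallest core set therefore determines the oblivious query complexity of every feature set.

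Finally, the algorithm can trade variance for bias. This also covers core sets that do not span.

**Proposition 1.** Let Assumption 1 hold, and let $\zeta\ge0$ be a known function that vanishes on the core. In place of linearity, suppose that $\Phi W\mathbf 1=\mathbf 1$, that $|r-\Phi\vartheta|\le\zeta$, and that $|Pg-\Phi Wg|\le\zeta$ for all $g:\mathcal X\to[0,1]$. Then a modification of Algorithm 1 satisfies (4) with the additional terms $12\tau+29H\langle\mu^*,\zeta\rangle$.

For example, consider a linear MDP in which $\|\vartheta\|_2$ and all $\|Wg\|_2$ are at most $D_0$. Project each feature vector onto the convex hull of the core, and work in the span of the core. Then $\omega=0$ and $\zeta=D_0\varepsilon_{\rm core}$. We recover a bias of the form given by Neu and Okolo (2023), using $\tilde O(dH/\varepsilon^2)$ queries.

## 5. Analysis

We first analyze Algorithm 1 and then prove the lower bounds.

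### 5.1 Upper bounds

By construction, $0\le V_t\le V_{t+1}\le H$ and $u_t\in[0,1]$. We also have $V_t=\sum_{j=1}^t\gamma^{t-j}u_j$ and $1\le S_t\le H$. For the final fit, set $S=Hs$ and $\beta=\sqrt{\tau\,\mathcal ES}$. All probabilistic arguments are contained in the next lemma, which is proved in Appendix B.2.

**Lemma 2.** With probability at least $1-\delta$, every call to Regress returns weights with $\mathrm{Var}(u)\le s\le\mathrm{Var}(u)+2/H$ on the core, and
$$|\Phi\theta_t-r-\gamma PV_t|\le\beta_t\quad(0\le t<T),\qquad|\Phi\theta-r-\gamma PV_T|\le\beta.\tag{5}$$

We work on this event from now on. By (5) we have $Q_t\le r+\gamma PV_t$, so induction gives $V_t\le V^*$. Define the error and its running average by
$$\Delta_t=V^*-V_t,\qquad\bar\Delta_0=V^*,\qquad\bar\Delta_{t+1}=\gamma\bar\Delta_t+\Delta_t/H.$$

The main difficulty is that $\Delta_t$ need not be uniformly small, since $\omega$ may be huge away from the optimal trajectories. We therefore bound the confidence widths pointwise.

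**Lemma 3.** For $0\le t<T$,
$$\beta_t\le\sqrt{2\tau/H}\,\sigma(V^*)+\sqrt{2\tau}+\lambda\omega+2\sqrt{\tau P\bar\Delta_t},\tag{6}$$
$$\beta\le\sqrt{\tau/H}\,\sigma(V_T)+\sqrt{2\tau}+\lambda\omega,\tag{7}$$
$$\beta\le2\beta_t+\lambda\omega+\gamma P(V_T-V_t)+\tau.\tag{8}$$

*Proof.* On the core, $S_t\le2+\sum_{j=1}^t\gamma^{t-j}\mathrm{Var}(u_j)$. Lemma 1 and $H\ge2$ then give
$$\mathcal ES_t\le2+2H\omega^2+\sum_{j=1}^t\gamma^{t-j}\mathrm{Var}(u_j).$$
Let
$$h_j=u_j-V^*/H=(V_j-V_{j-1})-\Delta_{j-1}/H.$$
Since $|h_j|\le1$, we have $\mathrm{Var}(u_j)\le2\mathrm{Var}(V^*)/H^2+2P|h_j|$. Monotonicity of the iterates gives $|h_j|\le h_j+2\Delta_{j-1}/H$. Moreover,
$$\sum_{j=1}^t\gamma^{t-j}h_j=V_t-(1-\gamma^t)V^*\le\gamma^tV^*.$$
Hence $\sum_j\gamma^{t-j}|h_j|\le2\bar\Delta_t$, and
$$\mathcal ES_t\le2+2H\omega^2+2\mathrm{Var}(V^*)/H+4P\bar\Delta_t.$$
Multiplying by $\tau$ and taking square roots proves (6).

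On the core, $S\le2+H\,\mathrm{Var}(V_T/H)$. Lemma 1 gives $\mathcal ES\le2+2H\omega^2+\mathrm{Var}(V_T)/H$, which proves (7).

For (8), the Cauchy–Schwarz inequality gives $\mathrm{Var}(V_t)\le H\sum_j\gamma^{t-j}\mathrm{Var}(u_j)\le HS_t$ on the core. Since $0\le V_T-V_t\le H$, we also have
$$\mathrm{Var}(V_T)\le2\mathrm{Var}(V_t)+2HP(V_T-V_t).$$
Using $S_t\ge1$, we obtain $S\le4S_t+2P(V_T-V_t)$ on the core. By Lemma 1,
$$\mathcal ES\le4\mathcal ES_t+2P(V_T-V_t)+2H\omega^2.$$
Now take square roots and use $\sqrt{2\tau y}\le y/2+\tau\le\gamma y+\tau$ for $y\ge0$. ∎

The rest of the proof of Theorem 1 uses the widths and the penalty only through (5)–(8). We need a version of the total variance bound of Azar et al. (2013).

**Lemma 4.** Let $V:\mathcal X\to[0,H]$ satisfy $V(x)\le2+(PV)(x,a)$ whenever $\pi(a|x)>0$. Then $\langle\mu^\pi,\sigma(V)\rangle\le\sqrt{5H}$.

*Proof.* On the support of $\mu^\pi$ we have $EV^2-(PV)^2\le4H$. Also $(1-\gamma)PV^2\le H$. Thus $\mathrm{Var}(V)\le\gamma PV^2-EV^2+5H$ on this support. Identity (1) gives $\langle\mu^\pi,\mathrm{Var}(V)\rangle\le5H$, and Jensen's inequality finishes the proof. ∎

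The next lemma shows that the last iterate is accurate at the initial distribution.

**Lemma 5.** We have
$$(1-\gamma)\langle\nu_0,\Delta_T\rangle\le50\sqrt\tau+24\sqrt{\tau H}\,\langle\mu^*,\omega\rangle+87\tau T+e^{-T/(2H)}.$$

*Proof.* Let $P_*=M^{\pi^*}P$ and
$$\psi=4\sqrt{2\tau/H}\,\sigma(V^*)+4\sqrt{2\tau}+6\lambda\omega+32\tau T.$$
By (5), $Q_t\ge r+\gamma PV_t-4\beta_t-2\lambda\omega$. By (6) and the inequality $8\sqrt{\tau y}\le\gamma y/T+32\tau T$,
$$4\beta_t+2\lambda\omega\le\psi+\tfrac\gamma TP\bar\Delta_t.$$
Now $V_{t+1}\ge\min\{1+\gamma V_t,\ M^*Q_t\}$ and $V^*\le1+\gamma V^*$. It follows that
$$\Delta_{t+1}\le\max\Big\{\gamma\Delta_t,\ \ M^{\pi^*}\psi+\gamma P_*\Delta_t+\tfrac\gamma TP_*\bar\Delta_t\Big\}.\tag{9}$$

Let $G\ge0$ solve $G=M^{\pi^*}\psi+\gamma P_*G$. Set $a=1+1/T$ and $\rho=(1+\gamma)/2$. We claim that
$$\Delta_t\le a^tG+H\rho^t\qquad\text{and}\qquad\bar\Delta_t\le a^tG+2H\rho^t.$$
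Both inequalities hold at $t=0$. Suppose that they hold at $t$. The second then holds at $t+1$, because $2\gamma+1/H=2\rho$.

For the first, the term $\gamma\Delta_t$ in (9) satisfies the required bound because $\gamma\le\rho$. The other term is at most
$$M^{\pi^*}\psi+a^{t+1}\gamma P_*G+\gamma(1+2/T)H\rho^t\le a^{t+1}G+H\rho^{t+1},$$
where we used $T\ge4H$. This proves the claim.

Consequently $(1-\gamma)\langle\nu_0,\Delta_T\rangle\le e\langle\mu^*,\psi\rangle+e^{-T/(2H)}$. Lemma 4 applies to $V^*$ and $\pi^*$, and yields
$$\langle\mu^*,\psi\rangle\le(4\sqrt{10}+4\sqrt2)\sqrt\tau+6\sqrt{2\tau H}\,\langle\mu^*,\omega\rangle+32\tau T.$$
Multiplying by $e$ gives the stated constants. ∎

It remains to show that the single vector $\theta$ retains the value accumulated over all iterations.

**Lemma 6.** We have $\langle\mu^{\pi_{\rm out}},r\rangle\ge(1-\gamma)\langle\nu_0,V_T\rangle-4\sqrt\tau$.

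*Proof.* By (5) and (8), every $t<T$ satisfies
$$\Phi\theta-\lambda\omega\ \ge\ r+\gamma PV_t-2\beta_t-2\lambda\omega-\tau\ \ge\ Q_t-\tau.$$
Suppose that $V_T(x)>0$, and consider the last iteration $t$ that increased the value at $x$. Then $V_T(x)\le(M^*Q_t)(x)$. At the pair $z=(x,\pi_{\rm out}(x))$ we thus have $V_T(x)\le(\Phi\theta-\lambda\omega)(z)+\tau$. Applying (5) and (7), the penalty cancels and we get
$$V_T(x)\le r(z)+\gamma(PV_T)(z)+\sqrt{\tau/H}\,\sigma(V_T)(z)+\sqrt{2\tau}+\tau.\tag{10}$$
This inequality holds trivially when $V_T(x)=0$.

The last three terms in (10) sum to less than one, since $\sigma(V_T)\le H/2$ and $\tau\le1/(4H^2)$. So Lemma 4 applies to $V_T$ and $\pi_{\rm out}$. Averaging (10) under $\mu^{\pi_{\rm out}}$ and using (1) gives
$$(1-\gamma)\langle\nu_0,V_T\rangle-\langle\mu^{\pi_{\rm out}},r\rangle\le\sqrt{5\tau}+\sqrt{2\tau}+\tau\le4\sqrt\tau.\qquad∎$$

**Proof of Theorem 1.** Lemmas 5 and 6 give (4), and the event of Lemma 2 does not depend on $\nu_0$. For the second claim, take $T=\lceil2H\log(4/\varepsilon)\rceil\ge4H$. Take the smallest $N$ such that
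$$\tau\le c\,\min\Big\{\frac{\varepsilon^2}{1+H\bar\omega^2},\ \frac\varepsilon T\Big\}.$$
For a small enough $c$, the right side of (4) is at most $\varepsilon$. Since $\varepsilon\le1/H$, we also have $\tau\le1/(4H^2)$ and $T/\varepsilon=\tilde O(\varepsilon^{-2})$. The algorithm makes $2N(T+\lceil H\rceil)$ queries, which is $\tilde O(\kappa(H+H^2\bar\omega^2)/\varepsilon^2)$. ∎

**Proof of Theorem 3(a).** For $N\ge m$, a list that cycles through the core contains each pair at least $N/(2m)$ times. Hence $\Lambda\succeq\frac N{2m}\varphi_i\varphi_i^\top/s(z_i)$ for each $i$, and the list is a $2m$-design for every $s$. With these lists Algorithm 1 is oblivious. Theorem 1 with $\kappa=2m$ gives the first term of the minimum.

For the second term, use $\kappa=2d$, skip the pilots, and always set $s=\mathbf 1$. The designs then do not depend on the data. Start from $S_0=H\mathbf 1$, and replace $\omega$ by $L$ in both penalties. The proof of (5) still applies, because $\mathrm{Var}(u)\le s$. Now $S_t=S=H\mathbf 1$, so $\beta_t=\beta=\sqrt{\tau H}\,L\le\lambda L$. Thus (6)–(8), and therefore (4), hold with $L\le1+\omega$ in place of $\omega$. ∎

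### 5.2 Lower bounds

The hard instances exploit a mismatch between where the agent acts and where the planner samples. At an extreme feature vector the process can be almost deterministic, so a small change in its transition probabilities has a large effect on the return. Away from that vector, the same linear model is noisy. A planner confined to the interior must therefore detect a small change through large noise.

Fix a configuration $(F,C)$, and note that constant functions on $F$ are linear. The states are $x_0,x_+,x_-,x_\circ$, the initial state is $x_0$, and the actions are $F\cup\{\circ\}$.

The states $x_+,x_-,x_\circ$ are absorbing. Under every action they have features $e_+,e_-,e_\circ$ and rewards $1,\ 0,\ \frac12+2\varepsilon$, respectively. At $x_0$, the action $\circ$ has feature $e_\circ$ and reward $\frac12+2\varepsilon$, and it leads to $x_\circ$. An action $y\in F$ at $x_0$ has feature $y$ and reward $\frac12$.

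Let $p$ and $f$ be linear functions with $1/H\le p\le1$ and $|f|\le1$ on $F$. Put $\alpha=30\varepsilon/H$ and define
$$P(x_\pm|x_0,y)=\frac{p(y)\pm\alpha f(y)}2,\qquad P(x_0|x_0,y)=1-p(y).$$
Since $\varepsilon\le1/60$, we have $|\alpha f|\le p/2$. This defines a linear MDP $M(p,f)\in\mathcal M(F,C)$. Its features and rewards do not depend on $p$ or $f$.

**Lemma 7.** Suppose that $p(y^*)=1/H$ and $f(y^*)=1$ for some $y^*\in F$. Consider a planner that is $\varepsilon$-sound on both $M(p,0)$ and $M(p,f)$. Let $n_y$ be its expected number of queries to $(x_0,y)$ in $M(p,0)$. Then
$$\sum_{y\in C}n_y\,\frac{f(y)^2}{p(y)}\ \ge\ \frac{H^2}{1800\,\varepsilon^2}.\tag{11}$$

*Proof.* For a policy $\pi$, let $q_y=\mu^\pi(x_0,y)(1+\gamma Hp(y))$. Let $q_\circ$ be the total occupancy of the pairs with feature $e_\circ$. These numbers do not depend on $f$. The occupancy of $x_\pm$ equals $\gamma H\sum_y\mu^\pi(x_0,y)P(x_\pm|x_0,y)$. Hence $q_\circ+\sum_yq_y=1$, and
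$$\langle\mu^\pi,r\rangle=\frac12+2\varepsilon q_\circ+\sum_{y\in F}q_y\,a(y),\qquad a(y)=\frac{15\gamma\varepsilon f(y)}{1+\gamma Hp(y)}.$$

In $M(p,0)$, an $\varepsilon$-optimal policy has $q_\circ\ge1/2$. In $M(p,f)$ we have $a(y^*)\ge5\varepsilon$, so a policy with $q_\circ\ge1/2$ loses at least $3\varepsilon/2$. The event $\{q_\circ\ge1/2\}$ thus has probability at least $3/4$ in the first MDP and at most $1/4$ in the second. By data processing, the relative entropy between the two laws of the interaction is at least $\frac12\log3>\frac12$.

A query to $(x_0,y)$ contributes
$$-\frac{p(y)}2\log\Big(1-\frac{\alpha^2f(y)^2}{p(y)^2}\Big)\le\frac{\alpha^2f(y)^2}{p(y)}$$
to this relative entropy, and all other queries contribute zero. The chain rule gives (11). ∎

We apply the lemma with a common choice of $p$. Let $\bar L=\sqrt{1+\bar\omega^2}$. Let $h$ be linear, with $|h|\le1$ on $C$ and $|h|\le\bar L$ on $F$. Define
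$$p_h=\frac1H+\gamma\,\frac{\bar L-h}{2\bar L}.$$
Then $1/H\le p_h\le1$ on $F$, and $p_h=1/H$ wherever $h=\bar L$. On $C$ we have
$$\bar L^2p_h\ \ge\ \frac1H+\frac{\bar L(\bar L-1)}4\ \ge\ \frac1H+\frac{\bar\omega^2}8\ =:\ \chi.\tag{12}$$
Below, $n$ denotes the query budget of the planner.

**Proof of Theorem 2.** For (a), let $\bar\omega=\omega(F,C)$, attained at $y^*$. By linear programming duality, there is a linear $h$ with $|h|\le1$ on $C$ and $h(y^*)=\bar L$. Every point of $F$ has coefficients of $\ell_1$-norm at most $\bar L$, so $|h|\le\bar L$ on $F$. Apply Lemma 7 with $p=p_h$ and $f=h/\bar L$. By (12), $f^2/p\le1/\chi$ on $C$. Hence $n\ge H^2\chi/(1800\varepsilon^2)$.

For (b), split $\mathbb R^{2k}$ into $k=\lfloor(d-3)/2\rfloor$ blocks of two coordinates. For each block, put the vectors $(1,1)$ and $(1,-1)$ supported on that block into $C$. Obtain $F$ by adding the vector $(1,\bar L)$ for each block. Since
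$$(1,\bar L)=\tfrac{\bar L+1}2(1,1)-\tfrac{\bar L-1}2(1,-1),\tag{13}$$
all extrapolation coefficients are at most $\bar\omega$.

Let $h_i$ be the second coordinate of block $i$, and let $h=\sum_ih_i$. Apply Lemma 7 with $p=p_h$ and $f_i=h_i/\bar L$, for each $i$. The MDP $M(p,0)$ is the same for all $i$, so the counts $n_y$ are the same too. By (12), $\sum_if_i^2/p\le1/\chi$ on $C$. Summing (11) over $i$ gives $n\ge kH^2\chi/(1800\varepsilon^2)$. ∎

**Proof of Theorem 3(b) and (c).** For an oblivious planner, the counts $n_y$ do not depend on $p$. We may therefore vary $p$ together with $f$.

For (b), let $k=d-4$ and $J=\lfloor(m-3)/2\rfloor$, so that $J\le e^{k/8}/16$. There are unit vectors $v_1,\dots,v_J\in\mathbb R^k$ such that, for every $j$,
$$\max_{i\ne j}|\langle v_i,v_j\rangle|\le\frac12,\qquad\sum_{i\ne j}\langle v_i,v_j\rangle^2\le\frac{8J}k.$$
To see this, draw $2J$ vectors with independent uniform entries $\pm k^{-1/2}$. For a given $j$, the first condition fails with probability at most $4Je^{-k/8}\le1/4$, by Hoeffding's inequality. The second fails with probability at most $1/4$, by Markov's inequality. So in some outcome at least $J$ indices satisfy both conditions, and we keep $J$ of them.

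Let $C=\{(1,\pm v_i):i\le J\}$ and $F=C\cup\{(1,\bar Lv_i):i\le J\}$. As in (13), all extrapolation coefficients are at most $\bar\omega$. Put $h_i(1,v)=\langle v_i,v\rangle$, $p_i=p_{h_i}$ and $f_i=h_i/\bar L$.

At $y=(1,\pm v_j)$ we have $p_i(y)\ge1/8$ for all $i\ne j$. Using (12) for the term $i=j$,
$$\frac1J\sum_{i=1}^J\frac{f_i(y)^2}{p_i(y)}\le\frac1{J\chi}+\frac{64}{k\bar L^2}.$$
Averaging (11) over $i$ yields $n\ge cH^2\min\{J\chi,\ k\bar L^2\}/\varepsilon^2$, which proves (b).

For (c), take each vertex $y_i$ of $\mathrm{conv}(F)$. Choose a linear $g_i$ that vanishes at $y_i$ and takes values in $[c_F,1]$ on the rest of $F$, where $c_F>0$ depends only on $F$. Apply Lemma 7 with $p_i=1/H+\gamma g_i$ and $f=1$. If $H\ge2m_0/c_F$, then every $y\in F$ satisfies
$$\sum_i\frac1{p_i(y)}\le H+\frac{2m_0}{c_F}\le2H.$$
Summing (11) over $i$ gives $n\ge m_0H/(3600\varepsilon^2)$. ∎

## 6. Discussion

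We close with an interpretation of the results and their limitations.

**What a core set buys.** In a linear MDP, the three properties of a core set play separate roles. Spanning makes the model identifiable. Convexity keeps the noise at the sampled pairs comparable to the noise on the agent's own trajectory, which saves a factor of $H$. Small size is needed only if the planner cannot adapt. For an adaptive planner, adding core pairs costs a logarithm and never increases $\omega$. Once $\langle\mu^*,\omega\rangle^2\le1/H$, further additions improve the minimax rate by at most logarithmic factors.

**Remaining gaps.** Our rates are tight for $\varepsilon\le\min\{1/H,1/60\}$, that is, for unnormalized accuracy of order at most one. We have not settled the full range of larger $\varepsilon$. For an individual configuration, Theorems 1 and 2(a) differ by a factor of $\tilde O(d)$. Some dependence on $m$ must remain in Theorem 1: Weisz et al. (2022) prove a lower bound of order $d^2H/\varepsilon^2$ when the number of pairs is unrestricted.

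**Weaker models and simpler policies.** Lemma 1 uses the linearity of second moments. Our upper bounds therefore do not cover every MDP with small inherent Bellman error, as the analysis of Neu and Okolo (2023) does. The lower bounds apply to any class that contains the linear MDPs. Also, for an inexact core set, our policy evaluates the known penalty $\omega$ at run time, whereas theirs is a plain softmax policy. We do not know whether a plain softmax policy can attain the bound (4) with the same number of queries.

## References

M. G. Azar, R. Munos, M. Ghavamzadeh, and H. J. Kappen. Speedy Q-learning. *NeurIPS*, 2011.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3), 2013.

Q. Cui and L. F. Yang. Is plug-in solver sample-efficient for feature-based reinforcement learning? *NeurIPS*, 2020.

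Y. Duan, Z. Jia, and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.

V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.

T. Kitamura, T. Kozuno, Y. Tang, et al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: Theory and practice. *ICML*, 2023.

T. Lattimore, Cs. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

G. Neu and N. Okolo. Efficient global planning in large MDPs via stochastic primal-dual optimization. *ALT*, 2023. arXiv:2210.12057.

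R. Shariff and Cs. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*, 2020.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

B. Wang, Y. Yan, and J. Fan. Sample-efficient reinforcement learning for linearly-parameterized MDPs with a generative model. *NeurIPS*, 2021.

G. Weisz, A. György, T. Kozuno, and Cs. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022.

W. Xiong, H. Zhong, C. Shi, C. Shen, L. Wang, and T. Zhang. Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. *ICLR*, 2023.

L. F. Yang and M. Wang. Sample-optimal parametric Q-learning using linearly additive features. *ICML*, 2019.

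M. Yin, Y. Duan, M. Wang, and Y.-X. Wang. Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. *ICLR*, 2022.

A. Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. *ICML*, 2021.

A. Zanette, A. Lazaric, M. J. Kochenderfer, and E. Brunskill. Limiting extrapolation in linear approximate value iteration. *NeurIPS*, 2019.

## Appendix A. Deferred proof for Section 3

We prove (2). Let $\mathcal P$ be the convex hull of the core features, and write $L(z)=1+2\ell$, so that $\omega(z)^2=4\ell(1+\ell)$.

Separating the positive and negative coefficients gives $\varphi(z)=y+\ell(y-y')$ with $y,y'\in\mathcal P$. Thus $\varepsilon_{\rm core}(z)\le2R\ell$, which proves the first inequality.

The support function of $\mathcal P-\mathcal P$ is the width of $\mathcal P$. So this set contains the ball of radius $\varrho$ in the subspace parallel to $\mathcal P$. Let $y$ be the point of $\mathcal P$ nearest to $\varphi(z)$. Since $\varphi(z)$ lies in the affine span of $\mathcal P$, there are $y',y''\in\mathcal P$ with
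$$\varphi(z)=y+\frac{\varepsilon_{\rm core}(z)}{\varrho}(y'-y'').$$
Hence $\ell\le\varepsilon_{\rm core}(z)/\varrho$, which proves the second inequality. ∎

## Appendix B. Deferred proofs for Sections 4 and 5

### B.1 Computing a design

We use the exchange method of Fedorov (1972). Let $v_i=\varphi_i/\sqrt{s(z_i)}$, start from any spanning list of length $N\ge4d$, and set $\ell_i=v_i^\top\Lambda^{-1}v_i$.

The values $\ell_{i_k}$ sum to $d$ over the list, so some entry $j$ has $\ell_j\le d/N$. Suppose that some index $i$ has $\ell_i>2d/N$. Replacing that entry $j$ by $i$ multiplies $\det\Lambda$ by
$$(1+\ell_i)(1-\ell_j)+(v_i^\top\Lambda^{-1}v_j)^2\ge1+\frac d{2N}.$$
The process therefore stops at a $2d$-design. The number of exchanges is $O(N/d)$ times the logarithm of the ratio between the largest determinant and the initial one.

### B.2 Proof of Lemma 2

Consider a regression on a $\kappa$-design of length $N$ for weights $s$. Since $Pu=\Phi Wu$ on the core, its error at $z_i$ is
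$$\sum_{k=1}^Nc_k\big(u(x_k)-(Pu)(z_{i_k})\big),\qquad c_k=\frac{\varphi_i^\top\Lambda^{-1}\varphi_{i_k}}{s(z_{i_k})}.$$
The design property and the Cauchy–Schwarz inequality give
$$\sum_kc_k^2\,s(z_{i_k})=\varphi_i^\top\Lambda^{-1}\varphi_i\le\frac{\kappa s(z_i)}N,\qquad|c_k|\le\frac{\kappa\sqrt H}N.\tag{14}$$

*Pilots.* Here $s=\mathbf 1$. Conditionally on the past, Hoeffding's inequality shows that each of $\hat p_1(z_i)$ and $\hat p_2(z_i)$ has error at most $\sqrt{\kappa\iota/N}\le1/(3H)$, except with probability $2e^{-\iota}$. Call a pilot *successful* if these bounds hold for all $i$. Its variance estimates then have error at most $1/H$, so $\mathrm{Var}(u)\le s\le\mathrm{Var}(u)+2/H$.

*Main stages.* Freedman's (1975) inequality states that a martingale $Y$ with increments bounded by $B$ and predictable variation $\langle Y\rangle$ satisfies
$$\mathbb P\Big(|Y|>\sqrt{2v\iota}+\tfrac23B\iota,\ \ \langle Y\rangle\le v\Big)\le2e^{-\iota}.$$
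Fix $t$ and $i$. We have
$$\varphi_i^\top(w_t-WV_t)=\sum_{j=1}^t\gamma^{t-j}\varphi_i^\top(\hat w_j-Wu_j).$$
Let $Y$ be this sum with term $j$ multiplied by the indicator that pilot $j$ was successful. That indicator, the function $u_j$ and the design are all determined before the main stage of call $j$. So $Y$ is a martingale in the individual samples.

By (14), we may take $B=\kappa\sqrt H/N$, and $\langle Y\rangle\le\kappa S_t(z_i)/N$. Apply Freedman's inequality with $v=\kappa q/N$ for each $q=1,\dots,\lceil H\rceil$. Outside the exceptional events, the choice $q=\lceil S_t(z_i)\rceil\le2S_t(z_i)$ gives
$$|Y|\le\tfrac23\sqrt{\tau S_t(z_i)}+\tfrac2{27}\tau\sqrt H\le\sqrt{\tau S_t(z_i)}.$$

The final fit uses $N\lceil H\rceil$ samples. By (14), its error $\varphi_i^\top(H\hat w-WV_T)$ obeys the same bounds on increments and variation, with $S$ in place of $S_t$.

The total failure probability is at most $2(T+1)m(\lceil H\rceil+2)e^{-\iota}\le\delta$. Outside the failure event all pilots are successful, and (3) extends the error bounds from the core to all pairs. This proves (5). ∎

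### B.3 Proof of Proposition 1

The MDP is exactly linear on the core, so the concentration argument of Appendix B.2 is unchanged. Passing from $\Phi(\vartheta+\gamma WV)$ to $r+\gamma PV$ costs at most $\zeta+\gamma H\zeta=H\zeta$. Thus (5) holds with the widths $\beta_t'=\beta_t+H\zeta$ and $\beta'=\beta+H\zeta$.

In the proof of Lemma 1, we now have $\sum_ib_i(Pg)(z_i)\le(Pg)(z)+\zeta(z)$. That lemma therefore holds with $\omega^2+\zeta$ in place of $\omega^2$.

Run Algorithm 1 with the widths $\beta_t'$ and the penalty function
$$\omega'=\sqrt{\omega^2+\zeta}+H\zeta/\lambda.$$
The proof of Lemma 3 gives (6)–(8) for $\beta_t'$, $\beta'$ and $\omega'$. Hence (4) holds with $\omega'$ in place of $\omega$. Finally,
$$24\sqrt{\tau H}\,\omega'\le24\sqrt{\tau H}\,\omega+24\sqrt{\tau H\zeta}+17H\zeta\le24\sqrt{\tau H}\,\omega+12\tau+29H\zeta.\qquad∎$$
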